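# The resolution limit for estimating the spectrum of high-dimensional data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a data augmentation (DA) Markov chain can be estimated consistently by random matrix methods, but the simulation effort can grow exponentially with the dimension $p$. We determine exactly how much of the spectrum can be learned from a run of polynomial length. Consider the DA chains whose target is strongly log-concave and whose missing information is at most $\kappa$ times the curvature bound. For a run of length $p^\gamma$, with $\gamma$ not an integer, there is a sharp threshold $\theta=\kappa/(\kappa+\lceil\gamma\rceil)$. All eigenvalues above $\theta$ can be estimated consistently, with multiplicities, in polynomial time and without evaluating any density. Below $\theta$, a nontrivial eigenvalue can be present even though the run cannot be distinguished from an IID sample. Consequently, the minimax error for the entire spectrum converges to $\theta/2$. We also obtain finite sample upper and lower confidence bounds for all eigenvalues simultaneously. The estimators apply to the Pólya-Gamma and Albert–Chib samplers.

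*MSC:* Primary 60J22; secondary 62M05, 62C20.

*Keywords:* MCMC convergence, eigenvalues of Markov operators, data augmentation, missing information, minimax estimation.

## 1. Introduction

Data augmentation is one of the standard ways to construct a Markov chain Monte Carlo (MCMC) algorithm. To sample from an intractable density $\pi$ on $\mathbb R^p$, one introduces a latent variable $Z$ with conditional density $f(z\mid x)$, and draws alternately from $Z\mid X$ and $X\mid Z$. The resulting chain $(X_i)_{i\ge0}$ is reversible. Its Markov operator on $L^2(\pi)$ is
$$
K=PP^*,\qquad\text{where }(P\psi)(x)=E[\psi(Z)\mid X=x],
$$
so $K$ is positive (Liu, Wong and Kong, 1994). When $K$ is compact, we list its eigenvalues with multiplicity as $1=\lambda_0\ge\lambda_1\ge\cdots\ge0$.

The eigenvalue $\lambda_1$ is the rate of convergence of the chain. The remaining eigenvalues show how many slow directions there are, determine the average chi-square distance to stationarity, and allow competing samplers to be compared. They are known explicitly only in special models (Diaconis, Khare and Saloff-Coste, 2008), which makes it natural to estimate them by simulation.

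Building on Koltchinskii and Giné (2000) and Adamczak and Bednorz (2015), Chakraborty and Khare (2019) gave a consistent estimator of the entire spectrum of a trace class DA chain. Qin, Hobert and Khare (2019) obtained asymptotic intervals for $\lambda_1$ from power sums of the eigenvalues. These results concern a fixed chain, and do not bound the effort as $p$ grows. In Section 4.1 we show that the random matrix underlying the first method can require exponentially many iterations, even for a Gaussian chain with $\lambda_1=1/2$. Finite sample intervals exist for finite chains (Hsu et al., 2019), but they need runs longer than the number of states.

A different approach computes the autocorrelations of a fixed set of test functions (Noé and Nüske, 2013; see Matsui Smola, 2026, for a recent use with MCMC pilot runs). This bounds the eigenvalues from below. Its error bounds involve the distance from the unknown eigenfunctions to the test space (Djurdjevac, Sarich and Schütte, 2012; Webber et al., 2021). They therefore do not exclude a slow direction that the test functions miss, and this is the possibility that matters most to a user of MCMC.

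Our objective is to determine what a run of polynomial length reveals about the spectrum. We work with the class $\mathcal C(p,\kappa)$ of DA chains with a strongly log-concave target and missing information at most $\kappa$ times the curvature bound. Let the run have length $m=p^\gamma$, with $\gamma>0$ not an integer, and put
$$
\theta=\frac{\kappa}{\kappa+\lceil\gamma\rceil}.
$$
Our main result, Theorem 3.3, shows the following as $p\to\infty$.

(i) A polynomial time estimator recovers $\max(\lambda_j,\theta)$, uniformly in $j$ and over the class. It needs no transition density, normalizing constant, trace class condition or separation between eigenvalues.

(ii) The level $\theta$ cannot be lowered. For every $t<\theta$, there is a random chain in the class with $\lambda_1>t$ whose run is asymptotically indistinguishable from an IID sample.

(iii) The minimax risk has an exact limit:
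$$
\inf_{\tilde\lambda}\ \sup_{\mathcal C(p,\kappa)}E\sup_{j}|\tilde\lambda_j-\lambda_j|\ \longrightarrow\ \frac{\kappa}{2(\kappa+\lceil\gamma\rceil)}.
$$

The upper bounds rely on a recent dimension-free polynomial approximation theorem [GR]. For the lower bound, we hide an eigenfunction in a random tensor and control the likelihood ratio of the whole run by a transfer matrix. The closest precedents for (iii) that we know of come from regression. Risks that drop at integer powers of the dimension appear in Ghorbani et al. (2021), and Bizeul and Klartag (2025) find minimax rates, up to constants, for Lipschitz regression under log-concave designs.

Section 2 states the assumptions and compares $K$ with a matrix of polynomial size. Section 3 introduces the estimators and the main theorem. Section 4 treats three examples, and Section 5 discusses limitations. All proofs are in the Appendix.

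## 2. Polynomial Approximation of DA Operators

Let $f(\cdot\mid x)$ be a density with respect to a $\sigma$-finite measure $\zeta$ on a standard Borel space, and let $\kappa>0$. The chain belongs to $\mathcal C(p,\kappa)$ if there is a positive definite matrix $A$ such that

**(A)** (curvature condition) $x\mapsto\log\pi(x)+\frac12x^TAx$ is concave;

**(B)** (missing information condition) for all $x,x'$ in $\{\pi>0\}$,
$$
\int\Big(\sqrt{f(z\mid x)}-\sqrt{f(z\mid x')}\Big)^2d\zeta(z)\le\frac\kappa4\,(x-x')^TA(x-x').
$$

The missing information $I_{\rm mis}(x)$ is the Fisher information of the family $f(\cdot\mid x)$. If $\sqrt{f(z\mid x)}$ is continuously differentiable in $x$, then $I_{\rm mis}\preceq\kappa A$ implies (B), by Minkowski's inequality along the segment from $x$ to $x'$. Our estimators do not use $A$.

Let $\mathcal P_D\subset L^2(\pi)$ be the space of polynomials of degree at most $D$. Its dimension is $N=\binom{p+D}{D}\le(p+1)^D$. Write $\Pi$ for the orthogonal projection onto $\mathcal P_D$, and $Q=I-\Pi$. We use two known facts about polynomials. The first was announced by Bizeul and Klartag and is Theorem 1.1 of [GR].

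**Theorem 2.1** ([GR]). *If (A) holds with $A=I$, then for every $D\ge0$ and every smooth $u$,*
$$
\|Qu\|^2_{L^2(\pi)}\le\frac1{D+1}\int|\nabla u|^2\,d\pi .
$$

The inequality extends to Lipschitz $u$ by mollification. The second fact is due to Bourgain (1991); see Proposition 2.3 of Bizeul and Klartag (2025). There is an absolute constant $C_0\ge1$ such that, for every log-concave $\pi$,
$$
\|q\|_{L^s(\pi)}\le(C_0s)^D\|q\|_{L^2(\pi)},\qquad q\in\mathcal P_D,\ s\ge2.\tag{1}
$$

Combining Theorem 2.1 with the Cramér–Rao inequality shows that functions orthogonal to $\mathcal P_D$ have small autocorrelation.

**Lemma 2.1.** *For every chain in $\mathcal C(p,\kappa)$ and every $D\ge0$,*
$$
\|QKQ\|\le\theta_D:=\frac{\kappa}{\kappa+D+1}.
$$
*In particular, $K$ is compact and $\lambda_1\le\kappa/(\kappa+1)$.*

The case $D=0$ is a version of the familiar link between missing information and the convergence rate (Liu, 1994). Similar arguments give Poincaré inequalities for mixtures; see [PS, Section 3.2].

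Now let $\Gamma_k=\Pi K^k\Pi$, regarded as an operator on $\mathcal P_D$. In an orthonormal basis $e$, its matrix is $E[e(X_0)e(X_k)^T]$ at stationarity. Its eigenvalues bound those of $K$ on both sides.

**Theorem 2.2.** *Let $r\ge1$, let $\rho_0\ge\dots\ge\rho_{N-1}$ be the eigenvalues of $\Gamma_r$, and set $\rho_j=0$ for $j\ge N$. For every chain in $\mathcal C(p,\kappa)$ and every $j\ge0$,*
$$
\lambda_j^{\,r-1}(\lambda_j-\theta_D)\le\rho_j\le\lambda_j^{\,r}.
$$

For $r=1$ this reads $\rho_j\le\lambda_j\le\rho_j+\theta_D$, whatever the dimension.

A posterior based on a large sample is usually much more curved near its mode than in its tails. The next result shows that curvature near the mode is enough.

**Proposition 2.1.** *Let $\pi\propto e^{-V}$, where $V$ is convex, twice continuously differentiable and minimized at $x_*$. Assume (B), and assume that $\nabla^2V(x)\succeq A$ whenever $(x-x_*)^TA(x-x_*)\le R^2$. There is an absolute constant $C_1$ such that, if $R^2\ge C_1(p+D)$, then*
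$$
\|QKQ\|\le\theta_D+\frac{C_1\kappa}{R^2}\qquad\text{and}\qquad\lambda_1\le\frac{2\kappa}{2\kappa+1}.
$$

*Remark 2.1.* In this setting $K$ need not be compact, and $\lambda_j$ denotes the $j$th min–max value. Since $K-QKQ$ has finite rank, the values above $\|QKQ\|$ are eigenvalues. Theorems 2.2, 3.1 and 3.2 then hold with the same proofs, after replacing $\theta_D$ by $\theta_D+C_1\kappa/R^2$, and $\kappa$ by $2\kappa$ in (2) below.

## 3. Estimating the Spectrum from a Run of Polynomial Length

Throughout, $X_0,\dots,X_{m-1}$ is a stationary run, and $a\vee b=\max(a,b)$. Stationarity is a minor restriction. If the initial law has chi-square divergence $\chi^2\geq 1$ from $\pi$, then by Lemma 2.1 a burn-in of $\lceil(1+\kappa)\log(\chi/\delta)\rceil$ steps brings the run within $\delta$ of a stationary one in total variation.

### 3.1 The Polynomial Autocorrelation Method

The first estimator applies the variational method of Noé and Nüske (2013) to polynomials. What is new is the guarantee that comes with it.

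> **Algorithm 3.1** (degree $D$, lag $r$).
>
> *Step 0:* Draw $X_0,\dots,X_{m-1}$. Let $\varphi_i\in\mathbb R^N$ list the monomials of degree at most $D$, evaluated at $X_i$.
>
> *Step 1:* For $1\le k\le r$, compute
> $$\hat G=\frac1m\sum_{i=0}^{m-1}\varphi_i\varphi_i^T,\qquad \hat J_k=\frac1{2(m-k)}\sum_{i=k}^{m-1}(\varphi_i-\varphi_{i-k})(\varphi_i-\varphi_{i-k})^T,$$
> and $\hat\Gamma_k=I-\hat G^{-1/2}\hat J_k\hat G^{-1/2}$. If $\hat G$ is singular, set $\hat\Gamma_k=0$.
>
> *Step 2:* Let $\hat\rho_0\ge\dots\ge\hat\rho_{N-1}$ be the positive parts of the eigenvalues of $\hat\Gamma_r$, and let $\hat\rho_j=0$ for $j\ge N$. Report $\hat\lambda_j=\hat\rho_j^{\,1/r}\vee\theta_D$.

The cost is $O(rmN^2)$ arithmetic operations when $m\ge N$. The next lemma shows that $m$ needs to exceed $N$ only by logarithmic factors.

**Lemma 3.1.** *There is an absolute constant $C_2$ with the following property. Let $m\ge2$ and $0<\delta\le1/2$, and suppose that*
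$$
\eta:=(r+\kappa)\big(C_2\log(m/\delta)\big)^{D+2}\sqrt{N/m}\le1.\tag{2}
$$
*For every chain in $\mathcal C(p,\kappa)$, with probability at least $1-\delta$, there is an orthonormal basis of $\mathcal P_D$ in which $\|\hat\Gamma_k-\Gamma_k\|\le\eta$ for all $1\le k\le r$.*

**Theorem 3.1.** *Under the assumptions of Lemma 3.1, with probability at least $1-\delta$, the following hold for all $j\ge0$ simultaneously.*

*(I) (confidence band) $l_j\le\lambda_j\le u_j$, where $l_j=(\hat\rho_j-\eta)_+^{1/r}$, and $u_j$ is the solution in $[\theta_D,\infty)$ of $u^{r-1}(u-\theta_D)=\hat\rho_j+\eta$.*

*(II) (estimation error)*
$$
|\hat\lambda_j-\lambda_j\vee\theta_D|\le\frac{1+\log r}{r}+\eta^{1/r}.
$$

Thus the degree need not grow. With $D$ fixed, increasing the lag removes the bias of every eigenvalue above $\theta_D$.

### 3.2 Polynomial Rates of Convergence

The bound in Theorem 3.1(II) decreases only logarithmically in $m$. Using all lags up to $r$ gives a polynomial rate. The device is the Schur complement of $QKQ$, known in molecular dynamics as the memory kernel (see Cao et al., 2020). Write $\mu_0(S)\ge\mu_1(S)\ge\cdots$ for the eigenvalues of a symmetric matrix $S$.

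> **Algorithm 3.2** (degree $D$, lag $r$, level $t\in(\theta_D,1)$).
>
> *Step 1:* Compute $\hat\Gamma_1,\dots,\hat\Gamma_r$ as in Algorithm 3.1.
>
> *Step 2:* For $0\le k<r$, set $\hat M_k=\hat\Gamma_{k+1}-\sum_{i=0}^{k-1}\hat M_i\hat\Gamma_{k-i}$. Put $\hat T(s)=\sum_{k=0}^{r-1}s^{-k}\hat M_k$.
>
> *Step 3:* Report $\check\lambda_j=\sup\{s\in[t,1]:\mu_j(\hat T(s))\ge s\}$. If this set is empty or $j\ge N$, report $\check\lambda_j=t$.

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, suppose that $r\eta\le1/4$. With probability at least $1-\delta$,*
$$
\sup_j|\check\lambda_j-\lambda_j\vee t|\le8r^2\eta\,t^{1-r}+\frac{t}{t-\theta_D}\Big(\frac{\theta_D}t\Big)^r .\tag{3}
$$
*For $r=\lceil\log(m/N)/(2\log(1/\theta_D))\rceil$, the right side is at most*
$$
C(\kappa,D,t)\,\big(\log(m/\delta)\big)^{D+5}\,(N/m)^{\alpha/2},\qquad\alpha=1-\frac{\log t}{\log\theta_D}.
$$

*Remark 3.1.* Searching over a grid in Step 3 adds only the mesh size to the error. Choosing $D$ with $\theta_D\le t^2$, all eigenvalues above $t$ are found to within $\varepsilon$ from $p^D\varepsilon^{-4}$ iterations, up to logarithmic factors. For fixed $\kappa$ and $t$, the total cost is polynomial in both $p$ and $1/\varepsilon$.

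### 3.3 The Resolution Limit

One might expect a better choice of test functions, or a different method, to see below $\theta_D$ with a run of the same length. The main theorem shows that this is impossible.

**Theorem 3.3.** *Fix $\kappa>0$ and an integer $d\ge1$, and let $\theta=\kappa/(\kappa+d)$. Let $p\to\infty$ and $m=m(p)$.*

*(I) (recovery above the threshold) Suppose that $m\ge p^{\,d-1+c}$ for some $c>0$. Then Algorithm 3.1, with $D=d-1$ and $r=\lceil\sqrt{\log m}\,\rceil$, satisfies*
$$
\sup_{\mathcal C(p,\kappa)}E\sup_j|\hat\lambda_j-\lambda_j\vee\theta|\to0 .
$$

*(II) (no detection below the threshold) Suppose that $m=o(p^d)$, and let $0<t<\theta$. For large $p$, there is a probability distribution on the chains in $\mathcal C(p,\kappa)$ with $\pi=\mathrm N_p(0,I)$ and $\lambda_1>t$ that has the following property. If $\bar{\mathbb P}$ is the law of a run of length $m$ from a chain drawn from this distribution, then*
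$$
\|\bar{\mathbb P}-\pi^{\otimes m}\|_{\rm TV}\to0 .
$$

*(III) (exact minimax risk) If both conditions on $m$ hold, then*
$$
\lim_{p\to\infty}\ \inf_{\tilde\lambda}\sup_{\mathcal C(p,\kappa)}E\sup_j|\tilde\lambda_j-\lambda_j|
=\lim_{p\to\infty}\ \inf_{\tilde\lambda_1}\sup_{\mathcal C(p,\kappa)}E|\tilde\lambda_1-\lambda_1|=\frac\theta2,
$$
*where the infima are over all measurable functions of $X_0,\dots,X_{m-1}$.*

*Remark 3.2.* Part (II) allows unlimited computation and exact knowledge of $\pi$. Consider any upper confidence bound for $\lambda_1$ with level $1-\delta$ over the class. When it is applied to a perfect IID sampler, it must still exceed $t$ with probability at least $1-\delta-o(1)$. So the floor $\theta_D$ in Theorem 3.1(I) cannot be improved.

*Remark 3.3.* Suppose that $\kappa(1-2\varepsilon)/(2\varepsilon)$ exceeds one and is not an integer. By (III), the run length needed to estimate the entire spectrum with risk $\varepsilon$ is
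$$
p^{\lfloor\kappa(1-2\varepsilon)/(2\varepsilon)\rfloor+o(1)}.
$$

## 4. Illustrations

### 4.1 Toy Example: The Normal-Normal DA Chain in $p$ Dimensions

Take $p$ independent copies of the toy chain studied by Chakraborty and Khare (2019), in which $Z\mid x\sim\mathrm N(x/2,1/8)$ and $X\mid z\sim\mathrm N(z,1/4)$. Then $\lambda_1=\dots=\lambda_p=1/2$ and $\lambda_{p+1}=1/4$.

Let $h(x,x')$ be the transition density divided by $\pi(x')$. The estimator of Adamczak and Bednorz (2015) is the spectrum of the matrix $H_m$ with entries $h(X_i,X_{i'})/m$ off the diagonal and zeros on it. The method of Chakraborty and Khare approximates $H_m$ by Monte Carlo.

**Proposition 4.1.** *If $5\le m\le e^{0.14p}$, the second largest eigenvalue of $H_m$ tends to infinity in probability as $p\to\infty$.*

For this chain $A=I_{\rm mis}=2I$, so $\kappa=1$ and $\theta_1=1/3$. From $p^{1+c}$ iterations, Algorithm 3.1 with $D=1$ recovers all $p$ eigenvalues equal to $1/2$. It also certifies that the remaining nontrivial eigenvalues are at most $1/3+o(1)$.

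### 4.2 Application: The Pólya-Gamma Sampler

Consider logistic regression with an $n\times p$ design matrix $U$, whose rows are $u_i^T$, and a $\mathrm N_p(b,B)$ prior on $\beta$. The likelihood is log-concave, so (A) holds with $A=B^{-1}$. In the sampler of Polson, Scott and Windle (2013), the latent variables are conditionally independent with densities $\cosh(s/2)e^{-s^2w/2}g(w)$, where $s=u_i^T\beta$ and $g$ is a fixed density. The Fisher information for $s$ is
$$
\frac{\tanh(s/2)}{2s}-\frac1{4\cosh^2(s/2)}\le\frac14 .
$$
Hence $I_{\rm mis}\preceq U^TU/4$. For every response vector, the chain belongs to $\mathcal C(p,\kappa)$ with
$$
\kappa=\tfrac14\|UBU^T\| .
$$
For the prior covariance $B=g_0(U^TU)^{-1}$, this gives $\kappa=g_0/4$ for all $n\ge p$. The value of $\kappa$ is also bounded when $B=I/p$ and $\|U\|^2=O(p)$, as for a standard Gaussian design with $n=O(p)$.

When $n$ is much larger than $p$, Proposition 2.1 removes the dependence on the strength of the prior. Suppose that $U$ has full column rank and that the posterior mode satisfies $|U\beta_*|\le L\sqrt n$. Suppose also that deleting at most $\varepsilon n$ rows of $U$ always leaves a Gram matrix $\succeq U^TU/2$.

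If $|U(\beta-\beta_*)|^2\le n$, then at most $\varepsilon n$ indices have $|u_i^T\beta|>(L+1)/\sqrt\varepsilon$. On this ellipsoid, therefore, $\nabla^2V\succeq c_0U^TU$, where $c_0$ is half the standard logistic density at $(L+1)/\sqrt\varepsilon$. Proposition 2.1 applies with
$$
A=c_0U^TU,\qquad R^2=c_0n,\qquad\kappa=1/(4c_0),
$$
as soon as $c_0n\ge C_1(p+D)$.

### 4.3 Application: The Albert–Chib Sampler

In the probit sampler of Albert and Chib (1993), each latent variable is $\mathrm N(u_i^T\beta,1)$ truncated to a half-line. The Fisher information for $u_i^T\beta$ is the variance of this distribution, which is at most one. With a $\mathrm N_p(b,B)$ prior we may thus take $\kappa=\|UBU^T\|$. The same quantity appears in the mixing time bounds of Ascolani and Zanella (2025).

## 5. Discussion

For log-concave DA chains with bounded missing information, the part of the spectrum above any fixed level can be estimated in polynomial time. Theorem 3.3 identifies the exact power of the dimension that each level requires.

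The results have three limitations. First, the power grows linearly with $\kappa$, and we have not optimized the constants in (2). The guarantees are therefore most informative when $\kappa$ is moderate. Second, multimodal targets, such as mixture posteriors, are not covered. Third, the lower bound is a worst case over the class, and it concerns procedures that see only $X_0,\dots,X_{m-1}$. A particular sampler may be easier, and access to the latent draws or to $f(z\mid x)$ may help. It remains open whether such access allows a cost that is polynomial in $p$ and $\kappa$ jointly.

## References

Adamczak, R. and Bednorz, W. (2015). Some remarks on MCMC estimation of spectra of integral operators. *Bernoulli* 21.

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

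Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bourgain, J. (1991). On the distribution of polynomials on high dimensional convex sets. *Lecture Notes in Math.* 1469.

Cao, S., Montoya-Castillo, A., Wang, W., Markland, T. E. and Huang, X. (2020). On the advantages of exploiting memory in Markov state models for biomolecular dynamics. *J. Chem. Phys.* 153.

Chakraborty, S. and Khare, K. (2019). Consistent estimation of the spectrum of trace class data augmentation algorithms. *Bernoulli* 25. arXiv:1711.00572.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23.

Djurdjevac, N., Sarich, M. and Schütte, C. (2012). Estimating the eigenvalue error of Markov state models. *Multiscale Model. Simul.* 10.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

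[GR] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C. and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* 29.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.

Liu, J. S. (1994). Fraction of missing information and convergence rate of data augmentation. *Computing Science and Statistics* 26.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.

Matsui Smola, D. (2026). MCMC can see can't see. arXiv:2610.20020.

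Noé, F. and Nüske, F. (2013). A variational approach to modeling slow processes in stochastic dynamical systems. *Multiscale Model. Simul.* 11.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Amer. Statist. Assoc.* 108.

[PS] Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.

Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electron. J. Stat.* 13.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Webber, R. J., Thiede, E. H., Dow, D., Dinner, A. R. and Weare, J. (2021). Error bounds for dynamical spectral estimation. *SIAM J. Math. Data Sci.* 3.

# Appendix

Unmarked norms are $L^2$ norms for functions and operator norms for matrices and operators.

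## A. Proofs for Section 2

A linear change of variables preserves $\mathcal P_D$ and the spectrum, so we take $A=I$.

**Proof of Lemma 2.1.** Let $\psi$ be bounded, and put $u=P\psi$. Writing $f_x=f(\cdot\mid x)$, we have
$$
u(x')-u(x)=\int(\psi-u(x))\big(\sqrt{f_{x'}}+\sqrt{f_x}\big)\big(\sqrt{f_{x'}}-\sqrt{f_x}\big)\,d\zeta .
$$
By the Cauchy–Schwarz inequality and (B),
$$
|u(x')-u(x)|\le\frac{\sqrt\kappa}2|x'-x|\Big(\|\psi-u(x)\|_{L^2(f_{x'})}+\|\psi-u(x)\|_{L^2(f_x)}\Big).
$$
So $u$ is Lipschitz on the convex set $\{\pi>0\}$. As $x'\to x$, we have $f_{x'}\to f_x$ in $L^1(\zeta)$. Hence $|\nabla u(x)|^2\le\kappa\operatorname{var}(\psi(Z)\mid X=x)$ almost everywhere, and integration gives
$$
\int|\nabla u|^2d\pi\le\kappa\big(\|\psi\|^2-\|u\|^2\big)\le\kappa\big(\|\psi\|^2-\|Qu\|^2\big).\tag{A1}
$$
By Theorem 2.1, the left side is at least $(D+1)\|Qu\|^2$. Therefore $\|QP\psi\|^2\le\theta_D\|\psi\|^2$. Bounded functions are dense, so $\|QKQ\|=\|QP\|^2\le\theta_D$.

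Since $\theta_D\to0$, the operator $P$ is a norm limit of the finite rank operators $\Pi P$. Thus $K$ is compact. The case $D=0$ gives the bound on $\lambda_1$. $\square$

**Proof of Theorem 2.2.** The upper bound is the min–max principle. For the lower bound we may assume that $\lambda_j>\theta_D$. Let $E_j$ be the projection onto the span of the first $j+1$ eigenfunctions. Since $K\succeq\lambda_jE_j$,
$$
\|E_jQE_j\|=\|QE_jQ\|\le\theta_D/\lambda_j .
$$
Thus $E_j\Pi E_j\succeq(1-\theta_D/\lambda_j)E_j$. The operators $E_j\Pi E_j$ and $\Pi E_j\Pi$ have the same nonzero eigenvalues, so the latter has $j+1$ eigenvalues that are at least $1-\theta_D/\lambda_j$. The result follows from $\Gamma_r\succeq\lambda_j^r\,\Pi E_j\Pi$. $\square$

**Proof of Proposition 2.1.** Take $x_*=0$, and let $\mathcal B$ be the ball of radius $R$. Along a ray with direction $v$, the polar weight is $\omega(s)=s^{p-1}e^{-V(sv)}$. If $R^2\ge8p$, convexity gives
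$$
-(\log\omega)'(s)\ge R/2-2p/R\ge R/4\qquad\text{for }s\ge R/2 .
$$
This has two consequences. First, $\omega(s+R/2)\le e^{-R^2/8}\omega(s)$ for $s\ge R/2$, so $\pi(\mathcal B^c)\le e^{-R^2/8}$. Second, let $y$ be a bounded Lipschitz function on the ray that vanishes on $[0,R/2]$. Then
$$
\frac R4\int y^2\omega\le-\int y^2\omega'=2\int yy'\omega,\qquad\text{so}\qquad\int y^2\omega\le\frac{64}{R^2}\int(y')^2\omega .\tag{A2}
$$

Let $u$ be bounded and Lipschitz, and put $\mathcal E=\int|\nabla u|^2d\pi$. Subtracting a constant does not change $Qu$, so assume that $\int_{\mathcal B}u\,d\pi=0$. Let $q$ be the best approximation to $u$ from $\mathcal P_D$ in $L^2(\pi|_{\mathcal B})$. Theorem 2.1, applied to $\pi$ conditioned on $\mathcal B$ with degrees $0$ and $D$, gives
$$
\int_{\mathcal B}q^2d\pi\le\int_{\mathcal B}u^2d\pi\le\mathcal E,\qquad\int_{\mathcal B}(u-q)^2d\pi\le\frac{\mathcal E}{D+1}.
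$$
Let $\chi$ be the radial cutoff that rises linearly from $0$ at radius $R/2$ to $1$ at radius $R$. Applying (A2) to $\chi u$ on each ray gives
$$
\int_{\mathcal B^c}u^2d\pi\le64R^{-2}(2+8R^{-2})\,\mathcal E .
$$
By the Cauchy–Schwarz inequality and (1), if $C_1$ is large enough,
$$
\int_{\mathcal B^c}q^2d\pi\le(4C_0)^{2D}e^{-R^2/16}\|q\|^2\le R^{-2}\|q\|^2 .
$$
It follows that $\int_{\mathcal B^c}q^2d\pi\le2R^{-2}\mathcal E$.

Altogether $\|Qu\|^2\le c_D\mathcal E$, where $c_D=1/(D+1)+C_1/R^2$. Inequality (A1) uses only (B), and now gives $\|QKQ\|\le\kappa c_D/(1+\kappa c_D)$. This is at most $\theta_D+C_1\kappa/R^2$. For $D=0$ we have $c_D\le2$, which gives the bound on $\lambda_1$. $\square$

## B. Proofs for Section 3

We use the matrix Freedman inequality (Tropp, 2011). Let $\Delta_i$ be symmetric $N\times N$ martingale differences with $\|\Delta_i\|\le\tau$, and let $\Sigma$ be the sum of the conditional expectations of $\Delta_i^2$ given the past. Then
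$$
\Pr\Big(\Big\|\sum_i\Delta_i\Big\|\ge y,\ \|\Sigma\|\le\sigma^2\Big)\le2N\exp\Big(-\frac{y^2/2}{\sigma^2+\tau y/3}\Big).\tag{A3}
$$

**Proof of Lemma 3.1.** Changing the basis of $\mathcal P_D$ conjugates all the $\hat\Gamma_k$ by a single orthogonal matrix. So we may compute in an orthonormal basis $e$. Extend the stationary chain to negative times, and let $(\mathcal F_i)$ be its natural filtration.

Fix $0\le k\le r$. Put $w_i=e(X_i)$ if $k=0$, and $w_i=(e(X_i)-e(X_{i-k}))/\sqrt2$ otherwise. Then $\hat G$, respectively $\hat J_k$, is the average of the $n=m-k$ matrices $w_iw_i^T$. Its mean is $I$, respectively $I-\Gamma_k$, and so has norm at most one. Set
$$
\Lambda=\log(m/\delta),\quad\tau=6N(4C_0\Lambda)^{2D},\quad y=\sqrt{40\tau\Lambda/m},\quad L=k+\lceil3(1+\kappa)\Lambda\rceil .
$$
If $C_2$ is large enough, then $(L+2)y\le\eta/10$. Since $\eta\le1$, we also have $n\ge m/2$, $\max(N,L)\le m$ and $\tau/m\le y\le1$.

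*Truncation.* By (1), the $L^{2\Lambda}$ norm of $|w_i|^2$ is at most $\tau/3$. Markov's inequality gives $\Pr(|w_i|^2>\tau)\le(\delta/m)^2$. Let $W_i=w_iw_i^T\mathbf 1\{|w_i|^2\le\tau\}$. Outside an event of probability $\delta^2/m$, no term is truncated. By the Cauchy–Schwarz inequality,
$$
\|EW_i-Ew_iw_i^T\|\le\tau\delta/m\le y .
$$

*The distant past.* Define $\bar W_s=n^{-1}\sum_iE[W_i\mid\mathcal F_{i-s}]$, so that $\bar W_0$ is the truncated average. The matrix $W_i$ is a function of $(X_{i-k},X_i)$, and its Frobenius norm is at most $\tau$. By Lemma 2.1, $\lambda_1\le e^{-1/(1+\kappa)}$. Applying the $L^2$ contraction of $K^{L-k}$ to each entry gives
$$
E\|\bar W_L-EW_i\|\le\tau\lambda_1^{L-k}\le\tau(\delta/m)^3 .
$$
Hence $\|\bar W_L-EW_i\|\le y$ outside an event of probability $(\delta/m)^2$.

*From $s+1$ to $s$.* The matrix $n(\bar W_s-\bar W_{s+1})$ is a sum of martingale differences for the filtration $(\mathcal F_{i-s})_i$, each of norm at most $\tau$. Since $0\preceq S\preceq\tau I$ implies $S^2\preceq\tau S$, its predictable variation is $\preceq\tau n\bar W_{s+1}$. By (A3),
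$$
\Pr\big(\|\bar W_s-\bar W_{s+1}\|\ge y,\ \|\bar W_{s+1}\|\le2\big)\le2Ne^{-ny^2/(5\tau)}\le2N(\delta/m)^4 .
$$

Exclude these events for $0\le s<L$, together with the two earlier events. Their total probability is at most $\delta/m$. Downward induction on $s$ now gives $\|\bar W_s-EW_i\|\le(L-s+1)y\le1$, and in particular $\|\bar W_s\|\le2$ at each step. So the untruncated average is within $(L+2)y\le\eta/10$ of its mean.

By a union bound, this holds for all $0\le k\le r$ with probability at least $1-\delta$. In that case $\|\hat G^{-1/2}-I\|\le\eta/10$, and
$$
\|\hat\Gamma_k-\Gamma_k\|\le(1+\eta/10)^3-1\le\eta .\qquad\square
$$

**Proof of Theorem 3.1.** By Lemma 3.1 and Weyl's inequality, $|\hat\rho_j-\rho_j|\le\eta$ for all $j$. Part (I) then follows from Theorem 2.2.

For (II), we have $|\hat\rho_j^{1/r}-\rho_j^{1/r}|\le\eta^{1/r}$. It remains to bound the nonnegative quantity $(\lambda_j\vee\theta_D)-(\rho_j^{1/r}\vee\theta_D)$. If $\lambda_j\le\theta_D+1/r$, it is at most $1/r$. Otherwise, Theorem 2.2 gives
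$$
\rho_j^{1/r}\ge\lambda_j(1-\theta_D/\lambda_j)^{1/r}\ge\lambda_jr^{-1/r}\ge\lambda_j-\frac{\log r}r .\qquad\square
$$

**Proof of Theorem 3.2.** On $\mathcal P_D$, define
$$
M_k=\Pi K(QK)^k\Pi=\Pi K^{1/2}(K^{1/2}QK^{1/2})^kK^{1/2}\Pi .
$$
Then $0\preceq M_k\preceq\theta_D^kI$. For $s>\theta_D$, the matrix
$$
T(s)=\sum_{k\ge0}s^{-k}M_k=\Pi K\Pi+\Pi KQ(s-QKQ)^{-1}QK\Pi
$$
is therefore nonincreasing in $s$. Moreover, $T(s)-s$ is the Schur complement in $K-s$ of the negative definite block $Q(K-s)Q$. Congruence preserves the maximal dimension of a subspace on which a quadratic form is nonnegative. Hence, for $j<N$ and $s>\theta_D$,
$$
\lambda_j\ge s\iff\mu_j(T(s))\ge s .\tag{A4}
$$
For $j\ge N$, Theorem 2.2 gives $\lambda_j\le\theta_D<t$, and there is nothing to prove.

Insert $\Pi+Q$ between the factors of $K^{k+1}$, and split according to the first $\Pi$. This gives $\Gamma_{k+1}=\sum_{i=0}^kM_i\Gamma_{k-i}$. So for complex $|z|<1$, the function $\Gamma(z)=\sum_{k\ge0}z^k\Gamma_k=\Pi(I-zK)^{-1}\Pi$ satisfies
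$$
\Gamma(z)^{-1}=I-\sum_{k\ge0}z^{k+1}M_k .
$$
Since $\operatorname{Re}(1-zx)^{-1}\ge1/2$ for $x\in[0,1]$, we have $\|\Gamma(z)^{-1}\|\le2$.

On the event of Lemma 3.1, let $\tilde\Gamma(z)=\Gamma(z)+\sum_{k=1}^rz^k(\hat\Gamma_k-\Gamma_k)$. The perturbation has norm at most $r\eta\le1/4$. Thus $\|\tilde\Gamma(z)^{-1}\|\le4$ and $\|\tilde\Gamma(z)^{-1}-\Gamma(z)^{-1}\|\le8r\eta$ on the unit disc. The Taylor coefficients of $\tilde\Gamma(z)^{-1}$ of orders $1,\dots,r$ are $-\hat M_0,\dots,-\hat M_{r-1}$. So these matrices are symmetric, and Cauchy's estimate gives $\|\hat M_k-M_k\|\le8r\eta$. Consequently $\|\hat T(s)-T(s)\|\le\varepsilon$ on $[t,1]$, where $\varepsilon$ is the right side of (3).

If $t\le s\le\lambda_j-\varepsilon$, then monotonicity and (A4) give
$$
\mu_j(\hat T(s))\ge\mu_j(T(\lambda_j))-\varepsilon\ge s .
$$
Conversely, suppose that $s\ge t+\varepsilon$ and $\mu_j(\hat T(s))\ge s$. Then $\mu_j(T(s-\varepsilon))\ge s-\varepsilon$, so $\lambda_j\ge s-\varepsilon$. This proves (3).

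For the stated $r$, we have $\theta_D^{\,r}\le\sqrt{N/m}\le\theta_D^{\,r-1}$. Substituting $t=\theta_D^{1-\alpha}$ in (3) gives the last claim. $\square$

**Proof of Theorem 3.3(I).** Take $\delta=1/m$. Since $N\le(p+1)^{d-1}$, there is $c'>0$ such that $\eta\le m^{-c'}$ for large $p$. Hence
$$
\varepsilon_p:=\frac{1+\log r}r+\eta^{1/r}\to0 .
$$
All the estimates lie in $[0,1]$, so by Theorem 3.1 the risk is at most $\varepsilon_p+1/m$. $\square$

**Proof of Theorem 3.3(II).** Here $\pi=\mathrm N_p(0,I)$, and the constants $c,C>0$ depend only on $\kappa$, $d$ and $t$. We construct a chain whose latent variable is a noisy measurement of a random function of $X$.

*Step 1: the measurement.* Since $t<\kappa/(\kappa+d)$, we can choose $a>0$ with
$$
a^2d<\kappa,\qquad\frac{a^2}{1+a^2}>t .
$$
Let $G$ and $W$ be independent standard normal variables, and let $[s]$ denote $s$ clipped to $[-R,R]$. Partition $\mathbb R$ into intervals $I_1,\dots,I_J$ of positive length, and choose $y_i\in I_i$. Let $Y=y_i$ when $a[G]+W\in I_i$. By choosing $R$, the partition and the points $y_i$ suitably, we can make $Y$ arbitrarily close to $aG+W$ in $L^2$. We fix these choices so that $\operatorname{corr}(G,Y)^2>t$.

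Put $w_i(s)=\Pr(a[s]+W\in I_i)$. These functions are Lipschitz, sum to one, and are bounded below by some $w_*>0$. Grouping outcomes does not increase the Hellinger distance, so
$$
\sum_i\Big(\sqrt{w_i(s)}-\sqrt{w_i(s')}\Big)^2\le2\big(1-e^{-a^2(s-s')^2/8}\big)\le\frac{a^2}4(s-s')^2 .\tag{A5}
$$

*Step 2: the random function.* Let $q=\lfloor p/d\rfloor$. Split the first $dq$ coordinates of $x$ into blocks $x_1,\dots,x_d\in\mathbb R^q$. For a standard Gaussian tensor $\xi\in(\mathbb R^q)^{\otimes d}$, define
$$
g_\xi(x)=\Big\langle\xi,\ \frac{x_1}{|x_1|}\otimes\dots\otimes\frac{x_d}{|x_d|}\Big\rangle .
$$
For each $x$ with nonzero blocks, $g_\xi(x)$ is standard normal. Also $\|g_\xi-g_{\xi'}\|=q^{-d/2}|\xi-\xi'|$.

Let $F$ be Lipschitz and $\|h\|\le1$. The map $\xi\mapsto\int F(g_\xi)h\,d\pi$ then has Lipschitz constant at most $\operatorname{Lip}(F)q^{-d/2}$. By Gaussian concentration,
$$
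\Pr\Big(\Big|\int F(g_\xi)h\,d\pi-EF(G)\int h\,d\pi\Big|>y\Big)\le2\exp\Big(-\frac{q^dy^2}{2\operatorname{Lip}(F)^2}\Big).\tag{A6}
$$
Let $\mathbb P_\xi$ be the law of a run of the DA chain with $f(i\mid x)=w_i(g_\xi(x))$.

*Step 3: the run looks IID.* We use the second moment method (Ingster and Suslina, 2003). Put $\bar w_i=\int w_i(g_\xi)d\pi\ge w_*$, and define
$$
v_\xi=\big(\sqrt{\bar w_i}\big)_{i\le J},\qquad b_\xi(x)=\Big(\frac{w_i(g_\xi(x))}{\sqrt{\bar w_i}}\Big)_{i\le J},\qquad B_\xi(x)=b_\xi(x)b_\xi(x)^T .
$$
Then $|v_\xi|=1$ and $v_\xi^Tb_\xi(x)=1$. The transition density with respect to $\pi$ is $b_\xi(x)^Tb_\xi(x')$, so
$$
L_\xi:=\frac{d\mathbb P_\xi}{d\pi^{\otimes m}}=v_\xi^TB_\xi(X_0)\cdots B_\xi(X_{m-1})v_\xi .
$$
For an independent copy $\xi'$, let $v=v_\xi\otimes v_{\xi'}$ and $S=\int B_\xi\otimes B_{\xi'}\,d\pi\succeq0$. Under $\pi^{\otimes m}$ the $X_i$ are independent, and hence
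$$
\int L_\xi L_{\xi'}\,d\pi^{\otimes m}=v^TS^mv\le\|S\|^m .
$$

Write $S=\bar B_\xi\otimes\bar B_{\xi'}+\Delta$, where $\bar B_\xi=\int B_\xi\,d\pi$. The matrix $\bar B_\xi$ is positive semidefinite and fixes $v_\xi$. It is similar to the transition matrix of the latent chain, whose entries are all at least $w_*$. By Doeblin's bound, its other eigenvalues are at most $1-w_*$. Thus $\bar B_\xi\otimes\bar B_{\xi'}$ fixes $v$ and has norm at most $1-w_*$ on $v^\perp$.

Since $v^TSv=1$, we have $v^T\Delta v=0$. So for a unit vector $y$ whose component in $v^\perp$ has length $\ell$,
$$
y^TSy\le1-w_*\ell^2+3\|\Delta\|\ell\le1+C\|\Delta\|^2 .
$$

Each of the $J^4$ entries of $\Delta$ is bounded in absolute value by $w_*^{-2}$ times a quantity of the form
$$
\big|\operatorname{cov}_\pi\big((w_iw_j)(g_\xi),\,(w_kw_l)(g_{\xi'})\big)\big| .
$$
Condition on $\xi'$, and apply (A6) with $F=w_iw_j$ and with $h$ equal to the centered second argument. This gives $\Pr(\|\Delta\|>y)\le Ce^{-cq^dy^2}$. Since $m=o(q^d)$,
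$$
\int(E_\xi L_\xi)^2d\pi^{\otimes m}\le E\exp\big(Cm\|\Delta\|^2\big)\to1 .
$$
Therefore
$$
\|E_\xi\mathbb P_\xi-\pi^{\otimes m}\|_{\rm TV}\to0 .\tag{A7}
$$

*Step 4: enforcing condition (B).* The function $g_\xi$ is not globally Lipschitz, so we modify it on a set of exponentially small probability. Let $\ell_1=\sqrt\kappa/a>\sqrt d$, and fix $\ell_0\in(\sqrt d,\ell_1)$. Define the open set
$$
\Omega_\xi=\big\{x:\ \min_i|x_i|>\sqrt q/2,\ \ |\nabla g_\xi(x)|<\ell_0\big\}.
$$
For fixed $x$, each $|x_i|^2|\nabla_{x_i}g_\xi(x)|^2$ has the $\chi^2_{q-1}$ distribution. Under $\pi$, each $|x_i|^2$ has the $\chi^2_q$ distribution. Since $\ell_0^2>d$, chi-square tail bounds give
$$
E_\xi\,\pi(\Omega_\xi^c)\le Ce^{-cq}.
$$

A union bound over $1/(2d)$-nets of the $d$ unit spheres shows that, with probability tending to one, $|\langle\xi,u_1\otimes\dots\otimes u_d\rangle|\le C\sqrt q$ for all unit vectors $u_1,\dots,u_d$. On $\{|x_i|\ge\sqrt q/4\}$, the map $x_i\mapsto x_i/|x_i|$ has first and second derivatives of orders $q^{-1/2}$ and $q^{-1}$. Hence, on an event whose probability tends to one,
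$$
\pi(\Omega_\xi^c)\le e^{-cq/2},\qquad\text{and}\qquad\|\nabla^2g_\xi(x)\|\le Cq^{-1/2}\ \text{ whenever }\min_i|x_i|\ge\sqrt q/4 .
$$

On this event, and for large $q$, the clipped function $[g_\xi]$ is $\ell_1$-Lipschitz on $\Omega_\xi$. Indeed, let $x,x'\in\Omega_\xi$. If $|x-x'|\ge2R/\ell_1$, the claim follows from clipping. Otherwise, the Hessian bound holds on the segment between them, and there $|\nabla g_\xi|\le\ell_0+Cq^{-1/2}\le\ell_1$. The function
$$
s_\xi(x)=\inf_{x'\in\Omega_\xi\cap\mathbb Q^p}\big\{[g_\xi(x')]+\ell_1|x-x'|\big\}
$$
is therefore $\ell_1$-Lipschitz on $\mathbb R^p$, measurable in $\xi$, and equal to $[g_\xi]$ on $\Omega_\xi$.

Consider the DA chain with $f(i\mid x)=w_i(s_\xi(x))$, and let $\tilde{\mathbb P}_\xi$ be the law of its run. By (A5) and the identity $a^2\ell_1^2=\kappa$, this chain belongs to $\mathcal C(p,\kappa)$, with $A=I$.

The original and modified joint laws of $(X,Z)$ differ by at most $\pi(\Omega_\xi^c)$ in total variation. Their conditional laws, in either direction, thus differ on average by at most $2\pi(\Omega_\xi^c)$. Coupling the half-steps one after another gives
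$$
\|\tilde{\mathbb P}_\xi-\mathbb P_\xi\|_{\rm TV}\le4me^{-cq/2}\to0 .\tag{A8}
$$

*Step 5: the eigenvalue.* The value $\lambda_1$ is the squared maximal correlation of $X$ and $Z$. So for the modified chain,
$$
\lambda_1\ge\operatorname{corr}(g_\xi(X),y_Z)^2 .
$$
We have $\int g_\xi\,d\pi=0$, and $\int g_\xi^2\,d\pi=|\xi|^2/q^d\to1$ in probability. Apply (A6) with $h=1$ to the Lipschitz functions $w_i(s)$ and $sw_i(s)$. It shows that the remaining moments in this correlation converge to those of $(G,Y)$ for the original chain. The modification changes them by at most $C(1+\|g_\xi\|)\pi(\Omega_\xi^c)^{1/2}$. The squared correlation thus converges in probability to $\operatorname{corr}(G,Y)^2>t$.

Finally, condition $\xi$ on the event of Step 4 and on $\lambda_1>t$, and let $\bar{\mathbb P}$ be the resulting mixture of the laws $\tilde{\mathbb P}_\xi$. The conditioning event has probability tending to one, so (A7) and (A8) complete the proof. $\square$

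**Proof of Theorem 3.3(III).** For the upper bound, take $\hat\lambda_j$ and $\varepsilon_p$ from the proof of (I). Set $\tilde\lambda_j=\hat\lambda_j$ if $\hat\lambda_j>\theta+\varepsilon_p$, and $\tilde\lambda_j=\theta/2$ otherwise. Work on the event of Theorem 3.1. In the first case $\lambda_j>\theta$, and the error is at most $\varepsilon_p$. In the second case $0\le\lambda_j\le\theta+2\varepsilon_p$. So the risk is at most $\theta/2+2\varepsilon_p+1/m$.

For the lower bound, the chain with a constant latent variable belongs to $\mathcal C(p,\kappa)$, has $\lambda_1=0$, and produces an IID sample. Every number $y$ satisfies $|y|+(t-y)_+\ge t$. By (II), the maximal risk of any estimator $\tilde\lambda_1$ is therefore at least
$$
\frac12\Big(\int|\tilde\lambda_1|\,d\pi^{\otimes m}+\int(t-\tilde\lambda_1)_+\,d\bar{\mathbb P}\Big)\ge\frac t2\big(1-\|\bar{\mathbb P}-\pi^{\otimes m}\|_{\rm TV}\big).
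$$
Let $p\to\infty$, and then let $t\uparrow\theta$. $\square$

## C. Proofs for Section 4

**Proof of Proposition 4.1.** Each standardized coordinate is a Gaussian autoregression with lag $k$ correlation $2^{-k}$. In these coordinates,
$$
\log h(x,x')=\sum_{i=1}^p\Big\{\frac12\log\frac43+\frac23x_ix_i'-\frac16\big(x_i^2+x_i'^2\big)\Big\}.
$$
By the law of large numbers, in probability,
$$
\frac1p\log h(X_0,X_k)\to\frac12\log\frac43+\frac23\,2^{-k}-\frac13 .
$$
The limit exceeds $0.143$ for $k=1$, and is negative for $k\ge2$.

Compress $H_m$ to the span of the normalized indicator vectors of $\{0,1\}$ and $\{3,4\}$. The diagonal entries of this $2\times2$ matrix are $h(X_0,X_1)/m$ and $h(X_3,X_4)/m$, and both tend to infinity. The off-diagonal entry involves only lags of at least two, so it tends to zero. Both eigenvalues of the compression thus tend to infinity, and the claim follows by interlacing. $\square$
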